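\documentclass[onecolumn,english,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem{remrk}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{D_{KL}}

\begin{document}

\title{The Number of Errors-and-Erasures Attempts Needed to Replace Algebraic Soft-Decision Decoding of Reed-Solomon Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soft information can be used for a Reed-Solomon code either by one run of algebraic soft-decision (ASD) decoding or by many runs of errors-and-erasures decoding. This paper asks how many runs of the second kind replace one of the first in the worst case, when success is judged by the standard decoding thresholds. For an $(N,K)$ code over a field of size $m$, we show that $3^{(N-K)/3}$ attempts, times a polynomial in $N$ and $m$, cover the decoding region of any multiplicity matrix. At every rate of at least $1/4$, some matrix requires $3^{(N-K)/3}$ attempts. At rate $1/\ell$, for an integer $\ell\ge4$, the answer is $(\ell-1)^K$ up to the same polynomial factor. The upper bound holds for any code with an errors-and-erasures decoder. We also compute the rate-distortion exponent of multiple ASD decoding with unlimited multiplicities, for the $m$-ary symmetric channel and code rates above $1/2$.
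\end{abstract}

\section{Introduction}

Two approaches to soft-decision decoding of Reed-Solomon (RS) codes have developed side by side. One repeats a simple decoder, such as the Berlekamp-Massey (BM) algorithm, with different erasures and hard decisions \cite{Forney,Chase}. The other is the algebraic soft-decision (ASD) decoder of Koetter and Vardy \cite{KV}, which extends \cite{GS} and uses the soft information in a single interpolation.

Nguyen, Pfister and Narayanan \cite{NPN09,NPN10,NPN11} treated the choice of repeated attempts as a covering problem and analyzed it with rate-distortion theory. Their method applies to BM attempts and, for high-rate codes, to ASD attempts with bounded multiplicities. In the simulations of \cite{NPN10} for the $(255,239)$ code, $2^{11}$ BM attempts outperformed one ASD attempt with infinite multiplicities. They also did about as well as $2^{11}$ ASD attempts with multiplicity three. Recent work carries the covering viewpoint over to Chase decoding \cite{Berman,Janz}, and ASD decoding regions for particular channels are studied in \cite{Jiang,Duggan}.

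The comparisons in this literature depend on the channel. They do not say how large the advantage of an ASD attempt can be, and we know of no earlier result that does. Multiplicities can be spread over all $N$ positions and all $m$ symbols, so one might expect an advantage as large as $N^{\Theta(N-K)}$. We therefore consider two questions: (i) How many BM attempts are needed to decode every error pattern that one ASD attempt is guaranteed to decode? (ii) What exponent can multiple ASD decoding achieve when the multiplicities are unrestricted?

For (i), the answer is $3^{(N-K)/3}$ at all rates of at least $1/4$, up to a factor polynomial in $N$ and $m$. It is attained when the uncertain positions each have four equally likely candidates. At lower rates we prove a smaller upper bound, which is tight in the same sense at the rates $1/\ell$. For (ii), this bounds the gain over multiple BM decoding on every channel. We also give the exact exponent for the $m$-ary symmetric channel at code rates above $1/2$. These results count calls to two fixed decoders. They do not limit other RS algorithms, some of which now go beyond the ASD threshold \cite{BCPZZ}.

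Section \ref{sec:multi} describes both decoders by one distortion measure and proves the lower bound. Section \ref{sec:cover} gives the algorithm and the main theorems. Section \ref{sec:compute} proves the single-letter inequality behind them and treats the symmetric channel. A numerical example follows in Section \ref{sec:num}, and Section \ref{sec:concl} concludes.

\section{Multiple BM and ASD Decoding\label{sec:multi}}

Consider an $(N,K)$ RS code over $\mathbb F_m$ with $K\ge2$ and $m\ge\max\{N,4\}$, and put $d=N-K+1$. At each index, the receiver ranks the $m$ field elements by likelihood, breaking ties at random. As in \cite{NPN10}, the \emph{error pattern} $x^N\in\{1,\dots,m\}^N$ records the ranks of the transmitted symbols. An \emph{erasure pattern} $z^N\in\{0,\dots,m\}^N$ erases index $i$ if $z_i=0$ and otherwise uses the symbol of rank $z_i$.

Let $\one_1,\dots,\one_m$ be the unit vectors of $\mathbb R^m$ and let $\one_0=0$. For $\theta\in\mathbb R^m$ and $\theta^N\in(\mathbb R^m)^N$, define
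\[
\delta(x,\theta)=\|\one_x-\theta\|^2=1-2\theta(x)+\|\theta\|^2,\qquad
\Delta(x^N,\theta^N)=\sum_{i=1}^N\delta(x_i,\theta_i),
\]
and let $\mathcal A(\theta^N)=\{x^N:\Delta(x^N,\theta^N)<d\}$. We identify an erasure letter $z$ with $\one_z$. Then $\delta(x,z)$ is $0$ for a correct decision, $1$ for an erasure and $2$ for an error. This is the distortion of \cite{NPN09,NPN10}, and a BM attempt succeeds exactly when $x^N\in\mathcal A(z^N)$.

An ASD attempt uses a nonzero matrix $M$ of nonnegative integers $M_i(x)$. Its score is $S_M=\sum_iM_i(x_i)$ and its cost is $C_M=\frac12\sum_{i,x}M_i(x)(M_i(x)+1)$. The standard threshold (see \cite{KV} and \cite[Condition 2]{NPN09}) guarantees that the transmitted codeword is listed if
\begin{equation}
(L+1)\Big(S_M-\frac{L(K-1)}2\Big)>C_M\quad\text{for some integer }L\ge0.\label{eq:kv}
\end{equation}
We call the set of such $x^N$ the \emph{ASD region} of $M$. A decoder may happen to list other codewords too, and these are not counted. In particular, (\ref{eq:kv}) holds if $S_M>\sqrt{2(K-1)C_M}$ \cite{KV}.

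The value of $L$ that works for the smallest score in a nonempty region works for the whole region. It is positive because $S_M\le C_M$. Lowering an entry $\mu>L$ to $L$ reduces the left side of (\ref{eq:kv}) by at most $(L+1)(\mu-L)$ and the right side by at least that much. So we may assume that all entries are at most $L$, which gives $C_M\ge\frac{L+1}{2L}\|M\|^2$. With $\theta^N=M/L$, condition (\ref{eq:kv}) now implies
\begin{equation}
2\sum_i\theta_i(x_i)>K-1+\|\theta^N\|^2,\label{eq:ball}
\end{equation}
and this says that $x^N\in\mathcal A(\theta^N)$.

Conversely, suppose that $\theta^N\ge0$. Then (\ref{eq:ball}) implies $\sum_i\theta_i(x_i)>\sqrt{K-1}\,\|\theta^N\|$. Hence $M=\lfloor t\theta^N\rfloor$ satisfies $S_M>\sqrt{2(K-1)C_M}$ on all of $\mathcal A(\theta^N)$ once $t$ is large. We have shown the following.

\begin{prop}\label{prop:ball}
Every ASD region is contained in a set $\mathcal A(\theta^N)$ with $\theta^N\ge0$. Every such set is contained in an ASD region.
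\end{prop}

The distortion $\delta(x,\theta)$ is the large-multiplicity limit of the one in \cite[Theorem 3]{NPN09}. The same Euclidean picture underlies the weighted Johnson bound \cite{GSJ}. Thus both decoders succeed on balls of the same radius, and BM differs only in having its centers restricted.

\begin{example}\label{ex:list}
Let $3\le\ell\le m$ and $n\le N$. Let $X_1,\dots,X_n$ be independent and uniform on $\{1,\dots,\ell\}$, and let the remaining $X_i$ equal $1$. Take $\theta_i$ to be the distribution of $X_i$. Then $\Delta(X^N,\theta^N)=n(1-1/\ell)$ always, so one ASD attempt suffices if this is less than $d$.

For $i\le n$ and any letter $z$, we have $E[(\ell-1)^{1-\delta(X_i,z)}]\le1$. Indeed, the expectation is $1$ for an erasure, $\frac{\ell-1}\ell+\frac1\ell$ for $1\le z\le\ell$, and $\frac1{\ell-1}$ otherwise. A successful BM attempt needs $\sum_{i\le n}(1-\delta(X_i,z_i))\ge n-d+1$. By Markov's inequality, every erasure pattern satisfies
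\begin{equation}
\Pr\big(X^N\in\mathcal A(z^N)\big)\le(\ell-1)^{-(n-d+1)}.\label{eq:lower}
\end{equation}
\end{example}

\section{COVERING APPROACH\label{sec:cover}}

Let $W$ be the least number such that every ASD region can be covered by $W$ BM regions $\mathcal A(z^N)$. Example \ref{ex:list} bounds $W$ from below, and we now construct a matching random covering. Put\footnote{Logarithms are natural. The binary entropy is $H$, and $\KL(a\|u)=a\ln\frac au+(1-a)\ln\frac{1-a}{1-u}$.}
\[
\kappa=\frac{\ln3}3,\qquad\lambda(s)=s+\min\{\kappa,\,se^{-s}\}.
\]
Lemma \ref{lem:single} in Section \ref{sec:compute} shows that, for every $s>0$ and $\theta\in\mathbb R^m$, there is a distribution $q$ on $\{0,\dots,m\}$ with
\begin{equation}
\sum_zq(z)e^{-s\delta(x,z)}\ge e^{-\lambda(s)\delta(x,\theta)}\quad\text{for all }x\in\{1,\dots,m\}.\label{eq:single}
\end{equation}
It can be found by a linear program with $m+1$ variables.

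The appropriate slope $s$ depends on the unknown error pattern, so the algorithm chooses it at random. Fix $\theta^N$ and an integer $1\le D<N$. Call $D$ \emph{small} if $D\le3(N-D)$ and \emph{large} otherwise, and put
\[
(\Gamma(D),\,s_1)=\begin{cases}\big(3^{D/3},\ 1/D\big)&\text{if $D$ is small,}\\[1mm]
\big((\frac D{N-D})^{N-D},\ \ln\frac D{N-D}\big)&\text{if $D$ is large.}\end{cases}
\]
Since $(\ln t)/t$ decreases for $t\ge3$, we always have $\Gamma(D)\le3^{D/3}$. Let $s_j=s_1+(j-1)/D$, and let $J$ be the first index with $e^{s_J}\ge4D$. Then $2\le J\le2+D\ln(4D)$.

For $1\le j\le J$, let $q_i^{(j)}$ satisfy (\ref{eq:single}) for $\theta_i$ and $s_j$. If $D$ is small, set $q_i^{(0)}=q_i^{(1)}$. If $D$ is large, let $q_i^{(0)}$ erase with probability one.

\smallskip
\emph{Proposed algorithm:} One erasure pattern $Z^N$ is generated as follows.

\emph{Step 1:} Draw $j$ uniformly from $\{0,\dots,J-1\}$.

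\emph{Step 2:} Draw $\tau,U_1,\dots,U_N$ independently and uniformly from $[0,1]$, and let $T=\{i:U_i\le\tau\}$.

\emph{Step 3:} Independently for each $i$, draw $Z_i$ from $q_i^{(j+1)}$ if $i\in T$ and from $q_i^{(j)}$ otherwise.

\begin{thm}\label{thm:random}
There is an absolute constant $c>0$ such that, for every $\theta^N$, every integer $1\le D<N$ and every $x^N$ with $\Delta(x^N,\theta^N)\le D$,
\[
\Pr\big(\Delta(x^N,Z^N)\le D\big)\ge\frac c{D^4\,\Gamma(D)}.
\]
\end{thm}

\begin{IEEEproof}
Write $\Gamma=\Gamma(D)$, $\lambda_j=\lambda(s_j)$ and $b_i=\delta(x_i,\theta_i)$, so that $\sum_ib_i\le D$. For $j\ge1$,
\begin{equation}
(\lambda_j-s_j)D\le\ln\Gamma.\label{eq:gamma}
\end{equation}
For small $D$ this follows from $\lambda_j-s_j\le\kappa$. For large $D$ it follows from $s_je^{-s_j}\le s_1e^{-s_1}$, which holds because $s_1>1$.

Define the tilted distributions $w_i^{(j)}(z)\propto q_i^{(j)}(z)e^{-s_j\delta(x_i,z)}$. By (\ref{eq:single}),
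\begin{equation}
w_i^{(j)}(z)\le q_i^{(j)}(z)\exp\big(\lambda_jb_i-s_j\delta(x_i,z)\big).\label{eq:lr}
\end{equation}
Let $Y^{(1)},\dots,Y^{(J)}$ be independent patterns with laws $\prod_iw_i^{(j)}$. Put $\Delta_j=\Delta(x^N,Y^{(j)})$ and $p_j=\Pr(\Delta_j\le D)$. From (\ref{eq:lr}) we get $E[e^{s_j\Delta_j}]\le e^{\lambda_jD}$. Since $\lambda_j\le2s_j$, Jensen's inequality gives $E[\Delta_j]\le2D$. Markov's inequality gives
\[
1-p_J\le\exp\big(s_Je^{-s_J}D-s_J\big)\le e^{-3s_J/4}<\tfrac12.
\]

We will use one fact about spacings. The gaps into which $g$ independent uniform points divide $[0,1]$ are independent of the order of the points, and each has mean $1/(g+1)$.

$\bullet$ Case 1: $p_1<1/2$. Choose $1\le j<J$ with $p_j<1/2\le p_{j+1}$. With probability at least $(\frac12-\frac18)\cdot\frac12=\frac3{16}$, we have $D<\Delta_j\le16D$ and $\Delta_{j+1}\le D$. Let $Y$ agree with $Y^{(j+1)}$ on $T$ and with $Y^{(j)}$ elsewhere.

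On this event, at most $17D$ indices have nonzero distortion in either pattern. As $\tau$ runs from $0$ to $1$, the value $\Delta(x^N,Y)$ changes only at the corresponding times $U_i$, and by at most $2$ each time. It therefore lies in $\{D-1,D\}$ during one of the gaps, and which gap this is depends on those times only through their order. Hence
\[
\Pr\big(\Delta(x^N,Y)\in\{D-1,D\}\big)\ge\frac3{16(17D+1)}\ge\frac1{96D}.
\]
Given $j$ and $T$, the likelihood ratio of $Y$ to $Z^N$ at any such pattern is at most
\[
\exp\big(\max\{\lambda_j,\lambda_{j+1}\}D-s_j(D-1)\big)\le\Gamma e^{1+s_j}\le4eD\Gamma,
\]
by (\ref{eq:gamma}) and (\ref{eq:lr}). The probability in the theorem is thus at least $1/(384eD^2J\Gamma)$.

$\bullet$ Case 2: $p_1\ge1/2$ and $D$ is small. When $j=0$, the pattern $Z^N$ has law $\prod_iq_i^{(1)}$. The likelihood ratio of $Y^{(1)}$ to $Z^N$ is at most $e^{\lambda_1D}\le e^2$. So the probability is at least $1/(2e^2J)$.

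$\bullet$ Case 3: $p_1\ge1/2$ and $D$ is large. Take $j=0$, and let $Y$ agree with $Y^{(1)}$ on $T$ and be erased elsewhere. Here $\lambda_1D=s_1N$, so the numbers $\lambda_1b_i-s_1$ have a nonpositive sum. Every ordering of them has a cyclic shift whose partial sums are all nonpositive: start just after a maximal partial sum. Hence the ordering given by the $U_i$ has this property with probability at least $1/N$.

As $\tau$ increases, $\Delta(x^N,Y)$ moves from $N>D$ to $\Delta_1$ in steps of size at most one. Therefore the event
\[
\Delta(x^N,Y)=D\quad\text{and}\quad\sum_{i\in T}(\lambda_1b_i-s_1)\le0
\]
has probability at least $1/(2N(N+1))$. On this event, (\ref{eq:lr}) bounds the log-likelihood ratio of $Y$ to $Z^N$ by
\[
s_1\sum_{i\in T}\big(1-\delta(x_i,Y_i)\big)=s_1(N-D)=\ln\Gamma.
\]
So the probability is at least $1/(2N(N+1)J\Gamma)$, and here $N<4D/3$.

Since $J=O(D^2)$, the theorem follows in all three cases.
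\end{IEEEproof}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following hold with $P=CN^2d^4m\ln m$.
\begin{enumerate}
\item[(a)] At every rate, $W\le P\,\Gamma(d)$ and $W\le P\,3^{(N-K)/3}$.
\item[(b)] If $K/N\ge1/4$, then $W\ge3^{(N-K)/3}$.
\item[(c)] If $N=\ell K$ for an integer $\ell\ge4$, then $(\ell-1)^K\le W\le P\,(\ell-1)^K$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
By Proposition \ref{prop:ball}, it suffices to consider the sets $\mathcal A(\theta^N)$. Generate $Z^N$ with $D=d$. Then overwrite a uniformly chosen letter by a uniform element of $\{1,\dots,m\}$. If the distortion was at most $d$, it is now less than $d$ with probability at least $1/(Nm)$. So each $x^N\in\mathcal A(\theta^N)$ is decoded with probability at least $p=c/(Nmd^4\Gamma(d))$. Among more than $(N\ln m)/p$ independent draws, the expected number of uncovered patterns is below one. This proves (a).

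If $N=\ell K$, use Example \ref{ex:list} with $n=N$. Then $n(1-1/\ell)=d-1$, and (\ref{eq:lower}) gives $W\ge(\ell-1)^K$. For $\ell\ge4$, the value $d=(\ell-1)(K-1)+\ell$ is large, and $\Gamma(d)\le e^{4/3}(\ell-1)^{K-1}$. This proves (c), and also (b) when $N=4K$.

If $N<4K$, use $\ell=4$ and $n=d+\lceil d/3\rceil-1$. Then $n\le N$ and $3n/4<d$, so (\ref{eq:lower}) gives $W\ge3^{\lceil d/3\rceil}$.
\end{IEEEproof}

\begin{remrk}
Let $p_e$ be the probability that no attempt meets its threshold. By (a), on any channel, any set of $B$ ASD attempts can be replaced by $BP\,3^{(N-K)/3}$ BM attempts without increasing $p_e$. For $m$ polynomial in $N$, the rate-distortion exponent curve of multiple ASD decoding therefore lies at most $\frac{\log_23}3\approx0.528$ bits per parity symbol to the left of the curve for multiple BM decoding.

The constant cannot be lowered, even for memoryless channels. Fix a rate of at least $1/4$ and a small $\epsilon>0$. Suppose that each symbol is received exactly, except that with probability $\frac43(1-\epsilon)d/N$ it is hidden in a randomly ordered list with three random other symbols. One ASD attempt then has exponentially small $p_e$. By (\ref{eq:lower}), any $3^{(1/3-2\epsilon)d}$ erasure patterns chosen from the reliabilities alone have $p_e\to1$.
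\end{remrk}

\begin{remrk}
The covering uses no algebra. For any code of length $N$ and distance $d<N$ with an errors-and-erasures decoder, it lists all codewords in $\mathcal A(\theta^N)$ with high probability using $O(P\,\Gamma(d))$ calls. If $d\ge2$, a given codeword with $\Delta\le d-1$ is found after an expected $O(d^43^{d/3})$ calls, whatever the length and alphabet size. Geometrically, the problem resembles covering a Euclidean set by balls of the same diameter \cite{BL}. The role of the balls is played by sets $\{x^N:\Delta(x^N,z^N)\le D\}$, a family that includes the optimal anticodes of \cite{AK}.
\end{remrk}

\section{COMPUTING THE EXPONENTS\label{sec:compute}}

We first prove (\ref{eq:single}), which is where the constant $3^{1/3}$ arises. We then compute the exponent of multiple ASD decoding for one channel.

\subsection{The single-letter inequality}

Fix $s,\lambda>0$ and $\theta\in\mathbb R^m$, and put $y=e^{-s}$ and $u=y/(1+y)$. By linear programming duality, (\ref{eq:single}) has a solution with $\lambda$ in place of $\lambda(s)$ if
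\begin{equation}
\sum_x\nu_xe^{-\lambda\delta(x,\theta)}\le1\label{eq:dual}
\end{equation}
for every vertex $\nu$ of the polytope
\[
\nu\ge0,\qquad y\sigma\le1,\qquad(1-y^2)\nu_x+y^2\sigma\le1\ \text{ for all }x,\qquad\text{where }\sigma=\sum_x\nu_x.
\]
The last constraints say that $\nu_x\le v$, where $v=(1-y^2\sigma)/(1-y^2)>0$. A vertex has at least $m$ tight constraints. So either every coordinate is $0$ or $v$, or $\sigma=1/y$ and at most one coordinate is not. In the second case $\sigma>v$. Hence every nonzero vertex has a coordinate equal to $v$.

After sorting, write $\nu=vt$ with $1=t_1\ge t_2\ge\dots\ge0$, and put $n=\sum_{x\ge2}t_x$. Then $v=1/(1+ny^2)$, and the constraint $y\sigma\le1$ becomes
\begin{equation}
y(1+n)\le1+ny^2,\quad\text{that is,}\quad n\le e^s.\label{eq:n}
\end{equation}
Either every $t_x$ is $0$ or $1$, or $n=e^s$ and at most one $t_x$ is fractional.

For a distribution $\pi$, put $G(\pi)=1-\|\pi\|^2$. Then $\sum_x\pi_x\delta(x,\theta)=G(\pi)+\|\pi-\theta\|^2\ge G(\pi)$. By the Gibbs variational principle, (\ref{eq:dual}) follows if
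\[
\Phi(\pi)=\sum_x\pi_x\ln\frac{\pi_x}{t_x}+\ln(1+ny^2)+\lambda G(\pi)\ \ge\ 0
\]
for all $\pi$ supported where $t_x>0$. This is trivial for $n=0$, so let $n\ge1$.

We reduce to a distribution with one large mass and a flat remainder, the shape that is also extremal in \cite{HT}. Let $\pi$ minimize $\Phi$. By rearrangement, we may assume $\pi_1\ge\pi_2\ge\cdots$. Put $a=1-\pi_1$. If $a=0$ then $\Phi>0$, so assume $a>0$. The second derivative for moving mass between the first two letters is $1/\pi_1+1/\pi_2-4\lambda$. It must be nonnegative, so $\pi_2\le1/(2\lambda)$.

Put $r=a/n$, $r_x=t_xr$ and $G_0=2a-a^2(1+1/n)$. Since $\sum_{x\ge2}\pi_x=\sum_{x\ge2}r_x=a$, we have $\Phi=f(a)+\sum_{x\ge2}S_x$, where
\begin{align*}
f(a)&=-H(a)-a\ln n+\ln(1+ny^2)+\lambda G_0,\\
S_x&=\pi_x\ln\frac{\pi_x}{r_x}-\pi_x+r_x+\lambda\big(2\pi_xr-\pi_x^2-rr_x\big),
\end{align*}
and letters with $t_x=0$ are omitted.

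We claim that $\sum_{x\ge2}S_x\ge0$. If $r\ge\pi_2$, this follows from the log-sum inequality and $\sum_{x\ge2}\pi_x^2\le ar$. Otherwise $r\le1/(2\lambda)$, and then each term is nonnegative. To see this, note that the first three terms of $S_x$ add up to at least $(\pi_x-r_x)^2/(2\max\{\pi_x,r_x\})$. For $\pi_x\ge r_x$, this is at least $\lambda(\pi_x-r_x)^2$, so $S_x\ge\lambda(r-r_x)(2\pi_x-r_x)\ge0$. For $\pi_x<r_x$, we use $\pi_x^2\le\pi_x^2r/r_x$ to get
\begin{equation}
S_x\ge\Big(\frac12-\lambda r\Big)\frac{(r_x-\pi_x)^2}{r_x}\ge0.\label{eq:slack}
\end{equation}

Thus $\Phi\ge f(a)$. If $a>n/(n+1)$, the log-sum inequality and $G(\pi)\ge a$ give $\Phi\ge f(n/(n+1))$ directly. So it is enough to show that $f(a)\ge0$ whenever $\xi=a(n+1)/n$ lies in $[0,1]$. In terms of $\xi$,
\begin{equation}
f=\KL\Big(a\,\Big\|\,\frac{ny^2}{1+ny^2}\Big)+a\big(2(\lambda-s)-\lambda\xi\big),\qquad G_0=\frac n{n+1}\,\xi(2-\xi).\label{eq:f}
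\end{equation}

Let $I=[\ln\sqrt6,\ln3]$. We have $se^{-s}\le\kappa$ outside the interior of $I$, because $(\ln\sqrt6)/\sqrt6<0.3658<\kappa$ and $se^{-s}$ is unimodal with its peak at $1\in I$. We consider three cases.

$\bullet$ Case 1: $\lambda=s(1+y)$ and $s$ is arbitrary. First let $n=e^s$. The Kearns-Saul inequality \cite{KS}, with the proof in \cite[Theorem 4]{BK}, states that for $0<u<1/2$ and all real $\zeta$,
\[
(1-u)e^{-\zeta u}+ue^{\zeta(1-u)}\le\exp\frac{(1-2u)\zeta^2}{4\ln((1-u)/u)}.
\]
Its Legendre transform (see also \cite{OW}) gives $\KL(a\|u)\ge\frac\lambda{1-y}(a-u)^2$ for our values of $u$ and $\lambda$. We also have $\lambda-s=\lambda u$. So for every $a\in[0,1]$,
\begin{equation}
f\ge\lambda\Big[\frac{(a-u)^2}{1-y}+2ua-(1+y)a^2\Big]=\frac{\lambda y^2}{1-y}(1-a-u)^2\ge2y^2(1-a-u)^2.\label{eq:square}
\end{equation}
The last step uses $\lambda/(1-y)=s\coth(s/2)\ge2$.

Now fix $n$ and $a$ with $\xi\le1$, and let $s$ increase from $\ln n$. Initially $f\ge0$, by (\ref{eq:square}) if $n>1$ and because $f=\ln2-H(a)$ if $n=1$. Wherever $f<0$, (\ref{eq:f}) gives $\xi>2u$, and hence $G_0\ge\frac n{n+1}\cdot\frac{4y}{(1+y)^2}$. From $s\le\sinh s$, we get $\frac{d\lambda}{ds}=1+y-sy\ge(1+y)^2/2$. At such a point, (\ref{eq:n}) gives
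\[
\frac{df}{ds}=\frac{d\lambda}{ds}G_0-\frac{2ny^2}{1+ny^2}\ge\frac{2ny}{n+1}-\frac{2ny^2}{1+ny^2}\ge0.
\]
So $f$ never becomes negative, and $\Phi\ge0$.

$\bullet$ Case 2: $\lambda=s+\kappa$, $s\in I$ and $n\in\{1,2\}$. Again fix $a$ with $\xi\le1$. At $s=\ln\sqrt6$, we have $f\ge0$ by Case 1, because $f$ is nondecreasing in $\lambda$. Wherever $f<0$, (\ref{eq:f}) gives $\xi>2\kappa/\lambda\ge1/2$. At such a point,
\[
\frac{df}{ds}\ge\frac34\cdot\frac n{n+1}-\frac{2ny^2}{1+ny^2}.
\]
The right side is nonnegative when $(5n+8)y^2\le3$, and this holds since $y^2\le1/6$. So again $\Phi\ge0$.

$\bullet$ Case 3: $\lambda=s+\kappa$, $s\in I$ and $n=e^s$. Here $t=(1,1,1,n-2,0,\dots)$. Minimize $\Phi$ jointly over $\pi$ and $s\in I$, and suppose that the minimum is negative. By Case 1 it is attained in the interior of $I$. There,
\[
0=\frac{\partial\Phi}{\partial s}=G(\pi)-u-\frac n{n-2}\,\pi_4,\qquad\text{so}\qquad r_4-\pi_4=\frac{n-2}n\big(a-G(\pi)+u\big).
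\]
Put $\eta=\pi_1-u$. Since $\pi$ has at most four masses, $a\le3/4$ and $G(\pi)\le2a-\frac43a^2$. Hence $a-G(\pi)\ge-\frac43a(\pi_1-\frac14)\ge\frac14-\pi_1$, which gives $a-G(\pi)+u\ge\frac14-\eta$.

On $I$, we have $(n-2)/n>0.183$. Also $\lambda/n=(s+\kappa)e^{-s}$ is decreasing on $I$, and it is less than $0.516$. In particular $\lambda r<1/2$, so every $S_x$ is nonnegative. If $\eta<1/4$, then (\ref{eq:slack}) gives
\[
S_4\ge\frac{n-2}n\Big(\frac1{2a}-\frac\lambda n\Big)\Big(\frac14-\eta\Big)^2\ge0.183\cdot0.15\,\Big(\frac14-\eta\Big)^2\ge\frac1{37}\Big(\frac14-\eta\Big)^2.
\]
Next, $\lambda$ is smaller than $s(1+y)$ by at most $e^{-1}-\kappa<0.00168$, and $0\le G_0\le3/4$. So (\ref{eq:square}) and $y\ge1/3$ give $f\ge\frac29\eta^2-0.00126$. Altogether,
\[
\Phi\ge\frac1{37}\Big(\Big[\frac14-\eta\Big]^+\Big)^2+\frac29\eta^2-0.00126\ge\frac{1/16}{37+9/2}-0.00126>0.
\]
The middle step is the Cauchy-Schwarz inequality, and $1/664>0.0015$. This contradicts the assumption, so $\Phi\ge0$.

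These cases yield the inequality used in Section \ref{sec:cover}.

\begin{lemma}\label{lem:single}
For every $s>0$ and $\theta\in\mathbb R^m$, some distribution $q$ on $\{0,\dots,m\}$ satisfies (\ref{eq:single}).
\end{lemma}

\begin{IEEEproof}
If $se^{-s}\le\kappa$, Case 1 proves (\ref{eq:dual}) for every vertex. Otherwise $s$ lies in the interior of $I$ and $\lambda(s)=s+\kappa$. By (\ref{eq:n}), every nonzero vertex then has $n\in\{0,1,2\}$ or $n=e^s$. The value $n=0$ is trivial, and Cases 2 and 3 cover the others.
\end{IEEEproof}

\subsection{Multiple ASD decoding on the symmetric channel}

On the $m$-ary symmetric channel, the letters $x_i$ are independent. Each equals $1$ with probability $p$ and is otherwise uniform on $\{2,\dots,m\}$. As in \cite{NPN10}, the attempts are fixed in advance in terms of ranks. Let $N\to\infty$ with $m\ge N$ and $d/N\to\bar D\in(0,1/2)$.

For $0\le\gamma\le1/4$, let $\beta(\gamma)\in[0,1/2]$ solve $\beta(1-\beta)=\gamma$. Put $\omega_0=1-\sqrt{1-\bar D}$ and
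\[
h(\omega)=H(\omega)-H\big(\beta(\bar D-\omega)\big),\qquad\omega_0\le\omega\le\bar D.
\]
Since $\bar D-\omega_0=\omega_0(1-\omega_0)$, the function $h$ increases continuously and strictly from $0$ to $H(\bar D)$.

\begin{lemma}\label{lem:count}
For $0\le\gamma\le1/4$, a Euclidean ball of squared radius $\gamma N$ contains at most $e^{NH(\beta(\gamma))}$ points of $\{0,1\}^N$.
\end{lemma}

\begin{IEEEproof}
We use the standard entropy argument. A uniformly chosen point of the ball has coordinate variances $\gamma_i$ with $\sum_i\gamma_i\le\gamma N$, and its entropy is at most $\sum_iH(\beta(\gamma_i))$. The derivative of $H(\beta(\gamma))$ is $\frac1{1-2\beta}\ln\frac{1-\beta}\beta$, which is positive and decreasing. Jensen's inequality finishes the proof.
\end{IEEEproof}

\begin{thm}\label{thm:msc}
In the setting above, let $0<\rho<H(\bar D)$ and $0<1-p<h^{-1}(\rho)$. The smallest $p_e$ achievable with at most $e^{\rho N}$ ASD attempts of arbitrary multiplicities satisfies
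\[
\lim_{N\to\infty}-\frac1N\ln p_e=\KL\big(h^{-1}(\rho)\,\big\|\,1-p\big).
\]
\end{thm}

\begin{IEEEproof}
Let $\chi_i$ be the indicator of $x_i=1$, and let $w$ be the number of errors.

For achievability, take $\max\{\omega_0,1-p\}<\omega<h^{-1}(\rho)$. Choose $\beta_0<\beta(\bar D-\omega)$ with $H(\omega)-H(\beta_0)<\rho$. By the type covering lemma \cite[Lemma 9.1]{CK}, the binary words with at most $\omega N$ zeros are covered by $e^{N(H(\omega)-H(\beta_0))+o(N)}$ Hamming balls of radius $\beta_0N$. For each center, use $\theta_i=(1-\beta_0)\one_1$ where the center is $1$ and $\theta_i=\beta_0\one_1$ where it is $0$. If $w\le\omega N$ and $\chi^N$ lies in the corresponding ball, then for large $N$,
\[
\Delta(x^N,\theta^N)=w+\sum_i(\chi_i-\theta_i(1))^2\le N\big(\omega+\beta_0(1-\beta_0)\big)<d.
\]
By Proposition \ref{prop:ball}, $p_e\le\Pr(w>\omega N)\le e^{-N\KL(\omega\|1-p)}$.

For the converse, take $h^{-1}(\rho)<\omega<\bar D$ and condition on $w=\lceil\omega N\rceil$. This event has probability $e^{-N\KL(\omega\|1-p)+o(N)}$. Fix an attempt $\theta^N$ and a small $\epsilon>0$. Projecting each $\theta_i$ onto the probability simplex only enlarges $\mathcal A(\theta^N)$, so we may assume that at most $1/\epsilon$ entries of $\theta_i$ exceed $\epsilon$. The probability that more than $\epsilon N$ errors land on such entries is at most $2^N(\epsilon(m-1))^{-\epsilon N}=e^{-\Omega(N\ln N)}$. Outside this event,
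\[
\Delta(x^N,\theta^N)\ge w+\sum_i(\chi_i-\theta_i(1))^2-4\epsilon N.
\]
For large $N$, success then confines $\chi^N$ to a ball of squared radius $\gamma N$, where $\gamma=\bar D-\omega+5\epsilon<1/4$. By Lemma \ref{lem:count}, the attempt succeeds with conditional probability at most $e^{-N(H(\omega)-H(\beta(\gamma)))+o(N)}$. Since $h(\omega)>\rho$, this is $o(e^{-\rho N})$ when $\epsilon$ is small. So all attempts fail with conditional probability tending to one.

Letting $\omega\to h^{-1}(\rho)$ in both bounds completes the proof.
\end{IEEEproof}

The formula of \cite[Theorem 1]{NPN10} for BM attempts is the same with $\beta(\gamma)$ replaced by the smaller value $\gamma$. The ASD attempts above never erase. They give a suspected position a reduced but positive multiplicity.

\section{NUMERICAL EXAMPLE\label{sec:num}}

For the $(255,239)$ code we have $d=17$, and Example \ref{ex:list} applies with $\ell=4$ and $n=22$. Inequality (\ref{eq:lower}) gives $W\ge3^6=729$. Evaluating the binomial tails exactly shows that the best erasure pattern guesses $10$ of the $22$ uncertain symbols and erases the other $12$. It succeeds if at least $8$ guesses are right, which has probability $436/4^{10}$. Hence $W\ge2405$.

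So the $2^{11}$ BM attempts used in \cite{NPN10} cannot cover every ASD region of this code, although they outperformed one ASD attempt on the channel simulated there. We have not optimized the factor $P$ in Theorem \ref{thm:main}, and it is too large to give a useful upper bound at this length.

\section{CONCLUSION\label{sec:concl}}

BM and ASD decoding have been described by one squared Euclidean distortion and one threshold, and their comparison has been reduced to a covering problem. In the worst case, and up to a factor polynomial in $N$ and $m$, one ASD attempt is worth $3^{(N-K)/3}$ BM attempts at rates of at least $1/4$. At rate $1/\ell$ with $\ell\ge4$, it is worth $(\ell-1)^K$. The same description gives the exponent of multiple ASD decoding on the $m$-ary symmetric channel at code rates above $1/2$.

Two questions remain. At rates below $1/4$ that are not reciprocals of integers, we have not determined the exponent of $W$. The polynomial factor is also unknown, and reducing it would make the proposed algorithm relevant to short codes.

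\end{document}
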